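# REGULARIZATIONS THAT COMMUTE WITH SUPREMA: A CONVERSE TO THE MOREAU ENVELOPE FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a family of convex functions that is concave in its index, the Moreau envelope commutes with the supremum. We ask which other regularizations have this property, and on which functions. We work on convex classes of Lipschitz functions on a Hilbert space that contain zero and are stable under the addition of Lipschitz convex functions. A regularization is required to have differentiable values, to commute with the addition of constants, and to satisfy a nondegeneracy condition weaker than injectivity. We prove that it commutes with the suprema of concave families, with attainment for mixtures of two functions, if and only if it has the form $Tf(x)=\min_y\{f(y)+k(x,y)\}$, where every objective is convex, lower semicontinuous, and coercive. No symmetry or continuity of $T$ is assumed. Consequently, the values of such an operator cannot all be twice differentiable. Moreover, a class carries a translation invariant one with Fréchet differentiable values if and only if the class is uniformly weakly convex.

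**Key words.** Moreau envelope, supremum function, infimal convolution, weak convexity, inf-sup theorem.

**AMS subject classifications.** 49J52; 49J53; 52A41; 90C47

## 1. Introduction.

The Moreau envelope $\mathrm e_\lambda f$ is one of many ways to replace a nonsmooth function by a smooth one. Mollification gives more derivatives, and the Lasry–Lions method [7] needs no convexity. Pérez-Aros and Vilches [11, Theorem 3.1] found a reason to prefer the envelope in robust and infinite programming. If the functions $f_c$ are convex, proper, and lower semicontinuous, $c\mapsto f_c(x)$ is concave, and the supremum is proper, then

$$\mathrm e_\lambda\Big(\sup_{c\in\mathcal C}f_c\Big)=\sup_{c\in\mathcal C}\mathrm e_\lambda f_c. \tag{1.1}$$

The supremum on the right is attained under compactness and upper semicontinuity. Thus the smoothed function is again a supremum over the same index set. López-Rivera, Pérez-Aros, and Vilches [9, Theorem 5.1] later extended (1.1) to weakly convex functions.

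Both results come from exchanging an infimum and a supremum. This argument needs the regularization to be defined by a minimization problem, and it needs that problem to be convex. The identity itself mentions neither requirement. It is therefore natural to ask whether a regularization of a different kind could satisfy (1.1), perhaps with smoother values or on a larger class of functions.

In this paper, we show that both requirements are forced. Consider a regularization $T$ on an admissible class of Lipschitz functions, in the sense of Definition 2.2. Suppose that it satisfies (1.1), with attainment for mixtures of two functions. Theorem 4.3 states that

$$Tf(x)=\min_y\{f(y)+k(x,y)\}$$

for some kernel $k$, and that $f+k(x,\cdot)$ is convex for every $f$ in the class. In finite dimensions, the identity for two functions is enough.

This shows how far (1.1) can be extended. For translation invariant regularizations with Fréchet differentiable values, the weak convexity assumed in [9] is necessary (Theorem 5.3). Twice differentiable values are impossible even without invariance, and even on the real line (Theorem 5.4).

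Kernel representations are classical for operators that commute with arbitrary *infima* (see [1, 14]). Our hypotheses involve no infima, and our classes need not be stable under minima. Other axiomatic results assume an order bijection [3] or a local semigroup [2], and the optimal smoothings of a single sublinear function are described in [13]. We know of no earlier converse to (1.1).

For translation invariant operators on convex functions, the converse is easy. Such an operator is given by Hopf's formula $(f^*+H)^*$ (see [4]), and smoothness and attainment force $H$ to be convex. The general case needs a different argument. We show that if $p\mapsto T(f+\langle p,\cdot\rangle)(x)$ fails to be concave at one point $x$, then the failure persists at every point, which makes $T$ degenerate. The starting observation, that tied maximizers with different gradients create a kink, is familiar from optimal transport [8]. We also use the standard device of sup-convolution [7].

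Section 2 contains the definitions, and Section 3 proves two lemmas about functions of real variables. The main theorem is proved in Section 4 and applied in Section 5. Section 6 records two remaining questions.

## 2. Preliminaries.

**2.1. Tools from convex analysis.** Let $\mathcal H\neq\{0\}$ be a real Hilbert space with closed unit ball $\mathbb B$, and write $\ell_p:=\langle p,\cdot\rangle$. We denote by $\Gamma_0(\mathcal H)$ the set of proper, convex, lower semicontinuous functions, and by $\mathcal L$ the set of real-valued Lipschitz convex functions. The Moreau envelope is

$$\mathrm e_\lambda f(x):=\inf_y\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$

A function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex, and *coercive* if its sublevel sets are bounded. A finite member of $\Gamma_0(\mathcal H)$ is continuous, and its conjugate is coercive [5].

A family $(f_c)_{c\in\mathcal C}$ is *concave* if $\mathcal C$ is a nonempty convex set and $c\mapsto f_c(y)$ is concave for every $y$. We use Moreau's inf-sup theorem [10] in the following form (see [11, Proposition 2.3]).

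**Proposition 2.1.** *If $(g_c)_{c\in\mathcal C}\subset\Gamma_0(\mathcal H)$ is a concave family with a coercive member, then $\inf_y\sup_c g_c(y)=\sup_c\inf_y g_c(y)$.*

**2.2. Tools from real analysis.** A function $\psi\colon\mathbb R\to\mathbb R$ is *semiconvex* if it is weakly convex on every bounded interval. We need three standard facts.

- **(F1)** A semiconvex function is locally Lipschitz and has one-sided derivatives $\psi'_-\le\psi'_+$. Both of them tend to $\psi'_-(b)$ as $t\uparrow b$, and to $\psi'_+(b)$ as $t\downarrow b$.
- **(F2)** For a locally Lipschitz function $q$ on an interval, almost every real number $s$ is a *regular value*. This means that $q'(t)$ exists and is nonzero whenever $q(t)=s$. This follows from the area formula [6].
- **(F3)** A function that is differentiable at every point of an interval, with derivative zero almost everywhere, is constant [12, Theorem 7.21].

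**2.3. Commuting regularizations.**

**Definition 2.2.** An *admissible class* is a convex set $\mathcal F$ of real-valued Lipschitz functions on $\mathcal H$ such that $0\in\mathcal F$ and $\mathcal F+\mathcal L\subset\mathcal F$. A *regularization* on $\mathcal F$ is a map $T\colon\mathcal F\to\mathbb R^{\mathcal H}$ such that, for every $f\in\mathcal F$:

- **(R1)** $T(f+\alpha)=Tf+\alpha$ for all $\alpha\in\mathbb R$.
- **(R2)** The restriction of $Tf$ to every line is differentiable.
- **(R3)** $T(f+\ell_p)-Tf$ is not constant when $p\neq0$.

It is *commuting* if the following also hold.

- **(S1)** Whenever $f$, $g$, and $\max\{f,g\}$ belong to $\mathcal F$,
$$T(\max\{f,g\})(x)=\max_{t\in[0,1]}T(tf+(1-t)g)(x)\quad\text{for all }x\in\mathcal H,$$
and the maximum is attained.
- **(S2)** $T(\sup_c f_c)=\sup_c Tf_c$ for every concave family in $\mathcal F$ whose supremum belongs to $\mathcal F$.

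The class $\mathcal L$ is admissible. So are the class of Lipschitz $\rho$-weakly convex functions and the class of all Lipschitz functions. Given (R1), condition (R3) holds if $T$ is injective. It also holds if $Tf-f$ is bounded for each $f$. By [11], $\mathrm e_\lambda$ is a commuting regularization on $\mathcal L$.

## 3. Persistence of nonconcavity.

Let $\psi\colon\mathbb R\to\mathbb R$ and $t<t'$. The *chord* of $\psi$ over $[t,t']$ is the affine function that agrees with $\psi$ at $t$ and $t'$. We say that $t$ *sees* $t'$ if $\psi$ does not exceed this chord on $[t,t']$.

**Lemma 3.1.** *Let $\psi$ be semiconvex, and let $\gamma\colon\mathbb R\to\mathbb R$ satisfy $\gamma(t)=\gamma(t')$ whenever $t$ sees $t'$. Suppose that $A<a<c<B$ and that, on $[a,c]$, the function $\psi$ lies strictly below its chord over $[A,B]$. Then $\gamma$ is constant on $[a,c]$ outside a finite set.*

*Proof.* By compactness and connectedness, it suffices to show that $\gamma$ is constant on a punctured neighborhood of each $b\in[a,c]$.

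Suppose first that $\psi'_-(b)<\psi'_+(b)$. Let $\sigma,\tau\downarrow0$ with $1/2\le\sigma/\tau\le2$. The chord over $[b-\sigma,b+\tau]$ has slope

$$\frac{\sigma\psi'_-(b)+\tau\psi'_+(b)}{\sigma+\tau}+o(1).$$

By (F1), this slope is eventually larger than $\psi'_\pm$ on $(b-\sigma,b)$ and smaller than $\psi'_\pm$ on $(b,b+\tau)$. Hence $b-\sigma$ sees $b+\tau$. Thus $\gamma(b-\sigma)=\gamma(b+\tau)$ for all small $\sigma,\tau$ with ratio in $[1/2,2]$. Chaining these equalities proves the claim at $b$.

Suppose now that $\psi$ is differentiable at $b$, and put

$$q(t):=\frac{\psi(t)-\psi(b)}{t-b}.$$

By hypothesis, $q(A)<q(B)$. Hence $\psi'(b)<q(B)$ or $\psi'(b)>q(A)$. After reflecting the line if necessary, we may assume the first inequality.

By (F2), the restriction of $q$ to $(b,B)$ has a regular value $s\in(\psi'(b),q(B))$. Let $w$ be the first point of $(b,B)$ with $q(w)=s$. Then $q<s$ on $(b,w)$ and $q'(w)>0$, so

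$$\psi'(w)=s+(w-b)q'(w)>s.$$

By (F1), there is $\delta\in(0,(w-b)/2)$ such that $\psi'_\pm<s-\delta$ on $[b-\delta,b+\delta]$ and $\psi'_\pm>s+\delta$ on $[w-\delta,w]$.

Let $b'$ be close to $b$, and let $l$ be the chord over $[b',w]$. By continuity, the slope of $l$ is within $\delta$ of $s$, and $\psi<l$ on $[b+\delta,w-\delta]$. Moreover, $\psi-l$ decreases from zero on $[b',b+\delta]$ and increases to zero on $[w-\delta,w]$. Hence $b'$ sees $w$. Therefore $\gamma(b')=\gamma(w)$ for all $b'$ near $b$. ∎

The next lemma is the central step. If a nonconcave function is deformed without creating kinks in its tilted maxima, then a piece of its graph can only move up and down rigidly.

**Lemma 3.2.** *Let $\psi$ be semiconvex and not concave. There are $a<c$, depending only on $\psi$, with the following property. Let $u\colon\mathbb R^2\to\mathbb R$ be continuous with $u(0,\cdot)=\psi$, and assume that:*

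*(i) $u(\xi,\cdot)$ is semiconvex for every $\xi$;*

*(ii) $\xi\mapsto\max_{s\in[t,t']}\{u(\xi,s)-\beta s\}$ is differentiable for all $t\le t'$ and all $\beta\in\mathbb R$.*

*Then $u(\xi,c)-u(\xi,a)$ does not depend on $\xi$.*

*Proof.* Subtracting a linear function of the second variable affects neither the hypotheses nor the conclusion. We may therefore assume that $\psi(t_1)=\psi(t_3)>\psi(t_2)$ for some $t_1<t_2<t_3$. Choose a regular value $\alpha\in(\psi(t_2),\psi(t_1))$, and let $(a,c)$ be the component of $\{\psi<\alpha\}$ that contains $t_2$. Then

$$\psi\le\psi(a)=\psi(c)\ \text{ on }[a,c],\qquad \psi'(a)<0<\psi'(c). \tag{3.1}$$

Let $X$ be the set of all $\xi$ such that $u(\xi,\cdot)-\psi$ is constant on $[a,c]$. This set is closed and contains $0$. It suffices to show that it is open.

Let $\xi_0\in X$ and $\chi:=u(\xi_0,\cdot)$. By (3.1) and (F1),

$$\chi'_-(a)\le\chi'_+(a)<0<\chi'_-(c)\le\chi'_+(c).$$

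Hence there are $A<a$ and $B>c$ with $\min\{\chi(A),\chi(B)\}>\max_{[a,c]}\chi$. By continuity, the same inequality holds for $u(\xi,\cdot)$ when $\xi$ lies in some open interval $J\ni\xi_0$. For these $\xi$, the function $u(\xi,\cdot)$ lies strictly below its chord over $[A,B]$ on $[a,c]$.

Taking $t=t'$ in (ii) shows that $\partial_\xi u$ exists everywhere. Fix $\xi\in J$, and suppose that $t$ sees $t'$ for $u(\xi,\cdot)$, with a chord of slope $\beta$. The function in (ii) majorizes both $u(\cdot,t)-\beta t$ and $u(\cdot,t')-\beta t'$, and it touches both at $\xi$. All three functions are differentiable, so

$$\partial_\xi u(\xi,t)=\partial_\xi u(\xi,t').$$

By Lemma 3.1, this equality holds for almost every $(t,t')\in[a,c]^2$.

The function $\partial_\xi u$ is Borel, being a pointwise limit of continuous functions. By Fubini's theorem, for almost every $(t,t')\in[a,c]^2$, the differentiable function $u(\cdot,t)-u(\cdot,t')$ has derivative zero almost everywhere on $J$. By (F3), it is constant on $J$. Continuity extends this to all $t,t'\in[a,c]$, and hence $J\subset X$. ∎

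## 4. The kernel of a commuting regularization.

We begin with two consequences of (S1). The unit simplex of $\mathbb R^n$ is denoted by $\Delta_n$.

**Lemma 4.1.** *Let $T$ be a regularization on an admissible class $\mathcal F$ that satisfies (S1). Then $T$ is order preserving. Moreover, for $f\in\mathcal F$ and continuous affine functions $a_1,\dots,a_n$,*

$$T\Big(f+\max_i a_i\Big)(x)=\max_{\alpha\in\Delta_n}T\Big(f+\sum_i\alpha_ia_i\Big)(x). \tag{4.1}$$

*Proof.* If $f\le g$, then $Tg=T(\max\{f,g\})\ge Tf$. Formula (4.1) follows by induction on $n$. Indeed, apply (S1) to $f+\max_{i<n}a_i$ and $f+a_n$. Their mixtures are the functions $f+\max_{i<n}\{ta_i+(1-t)a_n\}$, which involve only $n-1$ affine functions. ∎

**Proposition 4.2.** *Under the assumptions of Lemma 4.1, the function*

$$p\mapsto G_f(x,p):=T(f+\ell_p)(x)$$

*is concave on $\mathcal H$ for every $f\in\mathcal F$ and $x\in\mathcal H$.*

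*Proof.* Since $f$ may be replaced by $f+\ell_p$, it suffices to fix $v\ne0$ and prove that $G(x,t):=G_f(x,tv)$ is concave in $t$.

Let $\phi$ be convex and piecewise affine on a compact interval $I$, and $+\infty$ elsewhere. By (4.1) and (R1),

$$T(f+t\ell_v+\phi^*\circ\ell_v)(x)=\max_{s\in I}\{G(x,t+s)-\phi(s)\}. \tag{4.2}$$

In particular, by (R2), $G$ is bounded above when $x$ ranges over a compact segment and $t$ over a bounded interval.

*Step 1: sup-convolution.* For $r>0$, put $\phi_r(s):=s^2/(r^2-s^2)$ for $|s|<r$, and $\phi_r(s):=+\infty$ otherwise. Then $g_r:=\phi_r^*\circ\ell_v$ belongs to $\mathcal L$. We claim that

$$G^r(x,t):=T(f+g_r+t\ell_v)(x)=\sup_{|s|<r}\{G(x,t+s)-\phi_r(s)\}. \tag{4.3}$$

The inequality $\ge$ holds because $T$ is order preserving. For the other one, fix $\varepsilon>0$ and put

$$N:=\max_{|s|\le r}G(x,t+s)-G(x,t).$$

A maximum of finitely many tangents to $\phi_r$, restricted to $[-r,r]$, gives a function $\phi$ with $\min\{\phi_r-\varepsilon,N\}\le\phi\le\phi_r$ on that interval. Since $\phi_r^*\le\phi^*$, the value $G^r(x,t)$ is at most the maximum in (4.2). Points with $\phi(s)\ge N$ contribute at most $G(x,t)$ to this maximum. The other points contribute at most $\varepsilon$ plus the supremum in (4.3). This proves the claim.

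*Step 2: regularity.* Fix a compact segment $S\subset\mathcal H$ and $t_0\in\mathbb R$. There is $M$ such that, for $x\in S$, $|\tau-t_0|\le2r$, and $|t-t_0|\le r/2$,

$$G(x,\tau)\le M,\qquad G^r(x,t)\ge G(x,t_0)-\phi_r(r/2)\ge-M.$$

Choose $r'\in(0,r)$ with $\phi_r(r')>2M$. Let $\tilde\phi$ be the $C^2$ function that equals $\phi_r$ on $[-r',r']$ and is quadratic on each of the two remaining half-lines. For $x\in S$ and $|t-t_0|\le r/2$, we have

$$G^r(x,t)=\sup_{|\tau-t_0|\le2r}\{G(x,\tau)-\tilde\phi(\tau-t)\},$$

because points with $|\tau-t|>r'$ affect neither this supremum nor (4.3). Hence $G^r(x,\cdot)$ is Lipschitz and weakly convex near $t_0$, uniformly in $x\in S$. Together with (R2), this shows that $G^r$ is jointly continuous when $x$ is restricted to a line.

*Step 3: concavity of $G^r$.* Suppose that $\psi:=G^r(x_0,\cdot)$ is not concave, and take $a<c$ from Lemma 3.2. For $h\in\mathcal H$, put $u(\xi,t):=G^r(x_0+\xi h,t)$. By Step 2, $u$ is continuous and satisfies (i). It also satisfies (ii), because the maximum in (ii) equals

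$$T\big(f+g_r+\max\{t\ell_v-\beta t,\ t'\ell_v-\beta t'\}\big)(x_0+\xi h).$$

Since $a$ and $c$ do not depend on $h$, the function $G^r(\cdot,c)-G^r(\cdot,a)$ is constant on $\mathcal H$. This contradicts (R3). Thus $G^r(x,\cdot)$ is concave for all $x$ and $r$.

*Step 4: passage to the limit.* Fix $x$, and let $\bar G$ be the upper semicontinuous hull of $G(x,\cdot)$. By (4.3),

$$\bar G(t)\le G^r(x,t)\le\sup_{|s|<r}G(x,t+s).$$

Letting $r\downarrow0$ shows that $\bar G$ is finite and concave, and therefore continuous.

Fix $t_0$ and $\beta>\bar G'_+(t_0)$. The supremum of $G(x,t)-\beta t$ over $(t_0,t_0+1)$ is $\bar G(t_0)-\beta t_0$, and every $t>t_0$ gives a strictly smaller value. By (4.2), the maximum over $[t_0,t_0+1]$ is attained. It must be attained at $t_0$, so $G(x,t_0)=\bar G(t_0)$. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $T$ be a regularization on an admissible class $\mathcal F$. The following statements are equivalent.*

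*a) $T$ is commuting.*

*b) There is $k\colon\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$ such that, for all $f\in\mathcal F$ and $x\in\mathcal H$, the function $f+k(x,\cdot)$ belongs to $\Gamma_0(\mathcal H)$, is coercive, and satisfies*

$$Tf(x)=\min_{y\in\mathcal H}\{f(y)+k(x,y)\}. \tag{4.4}$$

*If $\dim\mathcal H<\infty$, both statements are equivalent to (S1) alone. The kernel is unique, and it is given by*

$$k(x,y)=\sup_{p\in\mathcal H}\{T\ell_p(x)-\langle p,y\rangle\}=\lim_{n\to\infty}T(n\|\cdot-y\|)(x). \tag{4.5}$$

*Proof.* Assume b). As in [11], Proposition 2.1 applied to the functions $f_c+k(x,\cdot)$ gives (S2). The maximum in (S1) is attained because $t\mapsto T(tf+(1-t)g)(x)$ is an infimum of affine functions. Taking $f=\ell_p$ in (4.4) and using biconjugation gives the first equality in (4.5). The second follows from (S2).

Conversely, assume (S1), and assume also (S2) if $\dim\mathcal H=\infty$. Fix $f\in\mathcal F$ and $x\in\mathcal H$. By Proposition 4.2, $G:=G_f(x,\cdot)$ is finite and concave.

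*The function $G$ is continuous.* This needs proof only in infinite dimensions. Given $p_0$, the algebraic Hahn–Banach theorem provides a linear functional $\chi$ such that $G(p)\le G(p_0)+\chi(p-p_0)$ for all $p$. If $\chi$ were discontinuous, the convex set

$$\mathcal C:=\{p\in p_0+\mathbb B:\chi(p-p_0)\le-1\}$$

would be dense in $p_0+\mathbb B$. Then (S2) would give the contradiction

$$G(p_0)\le T(f+\ell_{p_0}+\|\cdot\|)(x)=\sup_{p\in\mathcal C}G(p)\le G(p_0)-1.$$

Hence $G$ is an infimum of continuous affine functions. So $-G$ is a finite member of $\Gamma_0(\mathcal H)$, and it is continuous.

*A kernel for each $f$.* Define

$$k_f(x,y):=\sup_p\{G_f(x,p)-\langle p,y\rangle\}.$$

As a function of $y$, this is $(-G)^*(-y)$. It therefore belongs to $\Gamma_0(\mathcal H)$, it is coercive, and

$$\min_y k_f(x,y)=G(0)=Tf(x).$$

*Dependence on $f$.* It remains to prove that $k_f(x,y)=f(y)+k_0(x,y)$. Let $Q:=\mathbb B$ in infinite dimensions, and let $Q$ be a cube containing $\mathbb B$ in finite dimensions. Put $d_y:=\sup_{p\in Q}\langle p,\cdot-y\rangle$. Then $d_y\in\mathcal L$ and $d_y\ge\|\cdot-y\|$. By (S2) or (4.1), respectively,

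$$k_f(x,y)=\lim_{n\to\infty}T(f+nd_y)(x).$$

If the integer $L$ is a Lipschitz constant of $f$ and $n\ge L$, then

$$f(y)+(n-L)d_y\le f+nd_y\le f(y)+(n+L)d_y.$$

Applying $T$ and letting $n\to\infty$ gives the required identity. Thus b) holds with $k:=k_0$. ∎

The representation extends to the class of functions considered in [11].

**Corollary 4.4.** *Let $T\colon\Gamma_0(\mathcal H)\to\mathbb R^{\mathcal H}$ satisfy (S2) on $\Gamma_0(\mathcal H)$. Suppose that its restriction to $\mathcal L$ is a regularization satisfying (S1). Then (4.4) holds for all $f\in\Gamma_0(\mathcal H)$, and $k(\cdot,y)$ is the image under $T$ of the indicator function of $\{y\}$.*

*Proof.* The continuous affine minorants of $f$ form a concave family with supremum $f$. Apply (S2), Theorem 4.3, and Proposition 2.1. The minimum is attained because $f+k(x,\cdot)$ is coercive. For the last assertion, take $f$ to be the indicator function of $\{y\}$. ∎

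**Example 4.5.** The following operators on $\mathcal L$ show that none of the hypotheses can be omitted. Note that (4.4) implies (R1) and makes $p\mapsto T\ell_p(x)$ concave.

1. The operator $2\mathrm e_\lambda$ satisfies all the conditions except (R1).

2. The operator $Tf(x):=\sup_{z\in\mathbb B}f(x+z)$ satisfies all of them except (R2), and $T\ell_p=\ell_p+\|p\|$.

3. For $z\ne0$, the operator $Tf:\equiv\max\{f(0),f(z)\}$ satisfies all of them except (R3), and $T\ell_p=\max\{0,\langle p,z\rangle\}$.

4. Attainment in (S1) is needed. Put $Tf:=\mathrm e_\lambda f$ for nonconstant $f$, and $Tf:=f-1$ for constant $f$. Then $p\mapsto T\ell_p(x)$ is not concave, but $T$ is a regularization satisfying (S2). Indeed, only families with both a constant member $f_{c_0}$ and a nonconstant member $f_{c_1}$ need checking. For $c_t:=(1-t)c_0+tc_1$ with $t\in(0,1]$, the function $f_{c_t}$ is unbounded above. Hence $Tf_{c_t}\ge(1-t)f_{c_0}+t\,\mathrm e_\lambda f_{c_1}$, and letting $t\downarrow0$ reduces (S2) to (1.1).

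5. Condition (S2) is needed in infinite dimensions. Let $(z_n)$ be orthonormal, let $\mathcal U$ be a free ultrafilter, and put $\tilde f(x):=\lim_{\mathcal U}f(x+z_n)$. The map $f\mapsto\tilde f$ preserves mixtures and finite maxima, so $Tf:=\mathrm e_\lambda\tilde f$ is a regularization satisfying (S1). It agrees with $\mathrm e_\lambda$ on linear functions, but $T(\|\cdot\|)(0)=1$. By (4.5), it cannot satisfy b).

## 5. Limits to extensions of the formula.

**5.1. Nonconvex functions.** We begin with an obstruction that needs no invariance. It applies to the class of all Lipschitz functions, on which the Lasry–Lions regularization is defined.

**Corollary 5.1.** *An admissible class that contains $-n\sqrt{1+\|\cdot\|^2}$ for every $n\in\mathbb N$ carries no commuting regularization.*

*Proof.* Suppose that $T$ is one. Then $k(x,\cdot)-n\sqrt{1+\|\cdot\|^2}$ is convex for all $n$. Since $\sqrt{1+\|\cdot\|^2}$ is strictly convex, the domain of $k(x,\cdot)$ is a single point $y(x)$. Hence $Tf=f\circ y+T0$.

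Fix $p\neq0$ and $x_0$. By (R2), the function $|\langle p,y(\cdot)-y(x_0)\rangle|$ is differentiable along lines, and it is minimal at $x_0$. Thus $\langle p,y(\cdot)\rangle$ has derivative zero at $x_0$ along every line. Since $x_0$ is arbitrary, $T\ell_p-T0$ is constant, contrary to (R3). ∎

We call $T$ *translation invariant* if $T(g(\cdot+z))=(Tg)(\cdot+z)$ for all $g\in\mathcal L$ and $z\in\mathcal H$.

**Proposition 5.2.** *Let $T$ be a translation invariant commuting regularization on an admissible class $\mathcal F$. Then $H(p):=-T\ell_p(0)$ is continuous and strictly convex, and*

$$Tf(x)=\min_y\{f(y)+H^*(x-y)\}\quad\text{for all }f\in\mathcal F.$$

*Proof.* Invariance and (R1) give $T\ell_p=\ell_p-H(p)$. The proof of Theorem 4.3 shows that $H$ is convex and continuous, and (4.5) gives $k(x,y)=H^*(x-y)$. If $H$ were affine on a segment $[p,q]$ with $p\ne q$, then (S1) would give

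$$T(\max\{\ell_p,\ell_q\})=\max\{\ell_p-H(p),\ \ell_q-H(q)\},$$

contrary to (R2). ∎

The proof uses invariance only to make $T\ell_p-\ell_p$ constant. This also holds when $T\ell_p$ is convex and $T\ell_p-\ell_p$ is bounded. Hence a commuting regularization that preserves convexity and moves each function by a bounded amount is automatically translation invariant.

**Theorem 5.3.** *For an admissible class $\mathcal F$, the following statements are equivalent.*

*a) There is $\rho\ge0$ such that every $f\in\mathcal F$ is $\rho$-weakly convex.*

*b) $\mathcal F$ carries a translation invariant commuting regularization $T$ with Fréchet differentiable values.*

*If $\dim\mathcal H<\infty$ and $\mathcal F$ is stable under translations, they are also equivalent to:*

*c) $\mathcal F$ carries a commuting regularization $T$ for which the functions $Tg$, $g\in\mathcal L$, have gradients with a common Lipschitz constant.*

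*Moreover, if $T$ is as in b) and $\nabla Tg$ is $1/\lambda$-Lipschitz for all $g\in\mathcal L$, then a) holds with $\rho=1/\lambda$.*

*Proof.* Assume a), and let $\lambda\rho<1$. For $f\in\mathcal F$, the function $f+\frac1{2\lambda}\|\cdot\|^2$ is strongly convex, and

$$\mathrm e_\lambda f(x)=\tfrac1{2\lambda}\|x\|^2-\big(f+\tfrac1{2\lambda}\|\cdot\|^2\big)^*(x/\lambda).$$

Hence $\mathrm e_\lambda f$ has a Lipschitz gradient, with a constant depending only on $\lambda$ and $\rho$. Also, $f-\mathrm e_\lambda f$ is bounded. By Theorem 4.3, $\mathrm e_\lambda$ is as required in b) and c). This implication is the known one [9].

For the converses, put $\kappa:=k(0,\cdot)$ and $D_hg(y):=g(y+h)+g(y-h)-2g(y)$. Under either b) or c), the function $f+\kappa(\cdot+z)$ is convex for all $f\in\mathcal F$ and $z\in\mathcal H$. Therefore

$$D_hf(y)\ge-D_h\kappa(z)\quad\text{for all }y,\text{ whenever }z\pm h\in\operatorname{dom}\kappa. \tag{5.1}$$

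We first show that $\kappa$ is bounded on some ball. Only an upper bound needs proof.

Under b), take $H$ from Proposition 5.2 and $z_1\in\partial H(0)$. The function

$$w:=T(\|\cdot\|)=\sup_{p\in\mathbb B}\{\ell_p-H(p)\}$$

attains its minimum $-H(0)$ at $z_1$. By Fréchet differentiability, there is $\eta>0$ such that $w(z_1+2\eta p)\le-H(0)+\eta$ for all unit vectors $p$. Hence

$$H(p)-H(0)-\langle p,z_1\rangle\ge\eta\quad\text{when }\|p\|=1.$$

The left side is convex, nonnegative, and zero at the origin. It is therefore at least $\eta(\|p\|-1)$ for all $p$. It follows that $H^*\le\eta-H(0)$ on $z_1+\eta\mathbb B$, and $\kappa(y)=H^*(-y)$.

Under c), let $1/\lambda$ be the common constant and put $w_n:=T(n\|\cdot-y\|)$. Then $w_n\ge T0$ and $D_hw_n\le\|h\|^2/\lambda$. By (4.5),

$$k(x+h,y)\le2k(x,y)-T0(x-h)+\|h\|^2/\lambda. \tag{5.2}$$

Hence the convex set $\operatorname{dom}k(x,\cdot)$ does not depend on $x$. If it were contained in a hyperplane $\{\ell_p=\alpha\}$, then $T\ell_p=T0+\alpha$, contrary to (R3). So it has an interior point, near which $\kappa$ is bounded.

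In both cases, $\kappa$ has finite oscillation $\omega$ on some ball $z_0+2\delta\mathbb B$. Put $\rho:=2(\omega+1)/\delta^2$. For $\varepsilon\in(0,1)$, let $z$ maximize $\kappa-\frac\rho2\|\cdot-z_0\|^2$ over this ball up to $\varepsilon$. Then $\|z-z_0\|\le\delta$, and hence

$$D_h\kappa(z)\le\rho\|h\|^2+2\varepsilon\quad\text{for }\|h\|\le\delta.$$

Using (5.1) and letting $\varepsilon\downarrow0$, we obtain $D_h(f+\frac\rho2\|\cdot\|^2)\ge0$ everywhere for $\|h\|\le\delta$. A continuous function with this property is convex. This proves a).

For the last assertion, (5.2) shows that $H^*=k(\cdot,0)$ is finite everywhere. By (4.5), $D_hH^*\le\|h\|^2/\lambda$. Now (5.1) gives a) with $\rho=1/\lambda$. ∎

In particular, a Lipschitz function $f$ belongs to the domain of an operator as in b) if and only if $f$ is weakly convex. For the sufficiency, use the class $\{tf+g:t\in[0,1],\ g\in\mathcal L\}$.

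**5.2. Second derivatives.** Second-order methods would benefit from a version of (1.1) with $C^2$ values. The next result rules this out, without any invariance assumption.

**Theorem 5.4.** *Let $T$ be a regularization on an admissible class that satisfies (S1). There is a function $g$, which is a maximum of at most two continuous affine functions, such that the restriction of $Tg$ to some line has no second-order Taylor expansion at some point.*

*Proof.* Fix $v\ne0$ and put $G(x,t):=T(t\ell_v)(x)$. This function is concave in $t$ by Proposition 4.2. By (R3), there are $x_0,x_1$ such that $G(x_1,\cdot)-G(x_0,\cdot)$ is not constant. After exchanging the two points if necessary, we find $t_0$ and $\beta$ such that both derivatives below exist and

$$\partial_tG(x_0,t_0)<\beta<\partial_tG(x_1,t_0).$$

Put $u(\xi,t):=G(x_0+\xi(x_1-x_0),t_0+t)-\beta t$. For $s>0$, define

$$E_s:=\{\xi\in[0,1]:\partial_t^+u(\xi,s)>s\}.$$

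There is $s_0\in(0,1)$ such that $1\in E_s$ for all $s\in(0,s_0)$. Also, $u(0,0)<u(0,-\tau)$ for some $\tau>0$, and the same inequality holds for $u(\xi,\cdot)$ when $\xi$ is near $0$. By concavity, these $\xi$ belong to no $E_s$. Hence $\zeta(s):=\inf E_s$ lies in $(0,1]$ for $s\in(0,s_0)$.

Consider

$$m_s(\xi):=\max_{t\in[s,s+1]}\{u(\xi,t)-u(\xi,s)-s(t-s)\}.$$

By (S1), $m_s$ is the restriction to a line of $T(\max\{a_1,a_2\})-Ta_1$, for two continuous affine functions $a_1,a_2$. In particular, it is continuous. By concavity, it vanishes on $[0,\zeta(s)]$.

If $s<s'<s_0$ and $\xi\in E_{s'}$, then taking $t=s'$ gives $m_s(\xi)\ge(s'-s)^2$. By continuity,

$$m_s(\zeta(s'))\ge(s'-s)^2. \tag{5.3}$$

Thus $\zeta$ is strictly increasing. By Lebesgue's theorem, it has a finite derivative at some $s$. So there is $C$ such that $0<\zeta(s')-\zeta(s)\le C(s'-s)$ as $s'\downarrow s$, and (5.3) gives

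$$m_s(\zeta(s'))\ge C^{-2}(\zeta(s')-\zeta(s))^2.$$

Since $m_s$ vanishes on a left neighborhood of $\zeta(s)$, it has no second-order expansion there. The same is therefore true of $Ta_1$ or of $T(\max\{a_1,a_2\})$ along the line. ∎

**5.3. An extremal property of the Moreau envelope.** The kernel formula also singles out $\mathrm e_\lambda$ among commuting regularizations that approximate from below.

**Corollary 5.5.** *Let $T$ be a commuting regularization on an admissible class $\mathcal F$, with $T0=0$. Suppose that $Tg\le g$ and that $\nabla Tg$ is $1/\lambda$-Lipschitz for all $g\in\mathcal L$. Then $Tf\le\mathrm e_\lambda f$ for all $f\in\mathcal F$. If, in addition, $g-Tg\le\lambda L^2/2$ for every $L$-Lipschitz $g\in\mathcal L$, then $T=\mathrm e_\lambda$.*

*Proof.* Fix $x,p\in\mathcal H$, and put $z:=x-\lambda p$ and $g:=\max\{0,\langle p,\cdot-z\rangle\}$. Since $0\le Tg\le g$, both $Tg$ and its gradient vanish at $z$. Hence

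$$T\ell_p(x)-\langle p,z\rangle\le Tg(x)\le\tfrac\lambda2\|p\|^2,$$

that is, $T\ell_p\le\ell_p-\frac\lambda2\|p\|^2$. The additional hypothesis turns this into an equality. By (4.5), $k(x,y)\le\frac1{2\lambda}\|x-y\|^2$, with equality in the second case. Both assertions now follow from (4.4). ∎

## 6. Final comments.

For regularizations in the sense of Definition 2.2, every instance of (1.1) with attainment comes from Moreau's inf-sup theorem applied to a convex subproblem. One may change the kernel, but one cannot dispense with the minimization or with its convexity.

We leave two questions open. The first is to classify commuting operators without (R1). The second is whether Theorem 5.3 c) still implies weak convexity when the common Lipschitz bound on the gradients is replaced by the assumption that each $Tf-f$ is bounded.

## REFERENCES

[1] M. Akian, S. Gaubert, and V. Kolokoltsov, *Set coverings and invertibility of functional Galois connections*, Contemp. Math., 377 (2005), pp. 19–51.

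[2] L. Alvarez, F. Guichard, P.-L. Lions, and J.-M. Morel, *Axioms and fundamental equations of image processing*, Arch. Rational Mech. Anal., 123 (1993), pp. 199–257.

[3] S. Artstein-Avidan and V. Milman, *The concept of duality in convex analysis, and the characterization of the Legendre transform*, Ann. of Math., 169 (2009), pp. 661–674.

[4] M. Bardi and L. C. Evans, *On Hopf's formulas for solutions of Hamilton–Jacobi equations*, Nonlinear Anal., 8 (1984), pp. 1373–1381.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

[8] G. Loeper, *On the regularity of solutions of optimal transportation problems*, Acta Math., 202 (2009), pp. 241–283.

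[9] S. López-Rivera, P. Pérez-Aros, and E. Vilches, *A projected variable smoothing for weakly convex optimization and supremum functions*, arXiv:2502.00525, 2025.

[10] J. J. Moreau, *Théorèmes "inf-sup"*, C. R. Acad. Sci. Paris, 258 (1964), pp. 2720–2722.

[11] P. Pérez-Aros and E. Vilches, *Moreau envelope of supremum functions with applications to infinite and stochastic programming*, SIAM J. Optim., 31 (2021), pp. 1635–1657.

[12] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.

[13] T. Samakhoana and B. Grimmer, *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681, 2025.

[14] I. Singer, *Conjugation operators*, in Selected Topics in Operations Research and Mathematical Economics, Lecture Notes in Econom. and Math. Systems 226, Springer, Berlin, 1984, pp. 80–97.
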